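# Statistical and Computational Limits of Prediction-Powered Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how much unlabeled regressors can improve the estimation of an average treatment effect, with and without a restriction on running time. The outcome follows a logistic regression in $d$ covariates, the propensity score is restricted only by overlap, and $n$ of the $N\le\mathrm{poly}(d)$ observed units are labeled. Up to factors $d^{o(1)}$, we show that the optimal risk is
$$
n^{-1/2}+\sqrt{\min\{1,d/n\}\,\min\{1,d/n,K/N\}}.
$$
For unrestricted estimators, $K=d$. For polynomial-time estimators, $K=d^{k/2}$ if the covariates are binary with at most $k$ ones, $k$ even, and $K=\infty$ for general bounded covariates. The two computational lower bounds assume the hardness of noisy XOR, and all other bounds are unconditional. Thus, unlabeled regressors make root-$n$ estimation possible with far fewer labels than covariates, but with general covariates no polynomial number of them improves the polynomial-time rate. We obtain a similar separation for Gaussian covariates from lattice hardness.

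## 1 Introduction

This study asks which gains from unlabeled regressors in causal inference can be realized by an efficient algorithm. We work in the prediction-powered causal inference (PPCI) framework of Kato (2026), where $n$ labeled observations are supplemented by $N-n$ observations without outcomes.

When the two samples come from one population, Kato (2026) derives the variance bound $A_0/n+B_0/N$. Here, $A_0$ measures outcome noise and $B_0$ measures the variation of the conditional effect. His estimators attain the bound if the regression function and the Riesz representer are estimated with errors whose product is negligible. His rates for the representer are governed by the smaller sample, and they take as given a global minimizer of a possibly nonconvex objective.

One may hope for much more than a smaller variance. The Riesz representer depends only on the law of the regressors, so a large unlabeled sample might remove the confounding bias even when the regression function cannot be learned. We settle this question for the logistic outcome model. For $d^{\varepsilon}\le n\le d^{2-\varepsilon}$, root-$n$ estimation requires the following total sample sizes, up to factors $d^{o(1)}$.

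| Estimators | Covariates | Necessary and sufficient $N$ |
|---|---|---|
| Unrestricted | Bounded | $d\min\{n,d\}$ |
| Polynomial time | Binary, at most $k$ ones ($k$ even) | $d^{k/2}\min\{n,d\}$ |
| Polynomial time | Bounded | No polynomial suffices |

For example, take $n=d^{0.9}$ labels. With $N=d^2$, an exhaustive search has error $O(n^{-1/2})$. Even with $N=d^{100}$, every polynomial-time estimator has worst-case error at least $d^{-o(1)}$. This happens although the outcome model is correct, all confounders are measured, and the propensity score lies in $[2/5,2/3]$.

### 1.1 Contribution

**Minimax rate.** We determine the semi-supervised minimax rate jointly in $(n,N,d)$. It has the form of a product of two nuisance errors, although the Riesz representer cannot be estimated uniformly over our model.

**Polynomial-time rate.** We show that the optimal polynomial-time rate with polynomially many unlabeled regressors equals the minimax rate with none. The main difficulty is that a reduction must generate outcomes from the true regression function without knowing the secret encoded in its coefficients. We place the secret in shifts of the coefficients that leave every labeled outcome unaffected.

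**Sharp unlabeled-sample threshold.** For sparse binary covariates, such as dummy codes of $k$ categorical variables, we give a localized semidefinite balancing method. It matches the computational lower bound for all $n$ and $N$ in our range.

### 1.2 Related Work

Semi-supervised treatment effect estimation under conditions on nuisance estimators is studied by Zhang and Bradic (2022), Chakrabortty and Dai (2022), and Kato (2026). Celentano and Wainwright (2023) obtain consistency with $n<d$ for linear outcomes, Gaussian covariates, and a generalized linear propensity model. For a $d$-valued confounder without unlabeled data, Zeng et al. (2024) prove the lower bound $n^{-1/2}+d/(n\log n)$, and Tan and Syrgkanis (2026) report a matching estimator. The labeled-only barrier $d/n$ is therefore known. Our subject is how it changes with $N$ and with computation.

Computational barriers are known for semi-supervised sparse classification (Azar and Nadler, 2024) and for treatment effects under interference (Bhattacharya and Sen, 2025). Closest in technique are the hardness results for agnostic learning of halfspaces from random constraints (Daniely et al., 2013; Daniely, 2016) and from lattices (Tiegel, 2023; Diakonikolas et al., 2023). From these we take the idea that a threshold function correlates with a pseudorandom parity or periodic function. Those reductions do not have to supply correctly specified labels. The exponent $k/2$ also appears in tensor completion (Barak and Moitra, 2016).

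Our label simulation uses discrete Gaussian smoothing (Micciancio and Regev, 2007). It is related in spirit to reductions for learning with errors with side information (Brakerski et al., 2013). Our estimators follow Hirshberg and Wager (2021) in comparing optimized balancing weights with the true representer. The use of Grothendieck's inequality to bound the complexity of a semidefinite relaxation follows Srebro and Shraibman (2005).

## 2 Setup

Let $Y\in\{0,1\}$ be an outcome and $X=(D,Z)$ a regressor, with treatment $D\in\{0,1\}$ and covariates $Z\in\mathbb R^d$. Write $\Lambda(t)=1/(1+e^{-t})$. For $b=(b^{(0)},b^{(1)})\in\mathbb R^{2d}$, let $\gamma_b(a,z)=\Lambda(z^\top b^{(a)})$.

Fix $\eta\in(0,1/3]$ and let $R\ge1$. The model $\mathcal M$ consists of all laws satisfying the following conditions.

1. Almost surely, $Z\in[-1,1]^d$ and $e_0(Z):=P(D=1\mid Z)\in[\eta,1-\eta]$.
2. The regression function $\gamma_0(x)=\mathbb E[Y\mid X=x]$ equals $\gamma_\beta(x)$ for some $\beta\in[-R,R]^{2d}$ with $|Z^\top\beta^{(a)}|\le R$ almost surely for $a=0,1$.

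For even $k$, the submodel $\mathcal M_k$ further requires $Z\in\{0,1\}^d$ with at most $k$ ones.

### 2.1 Parameter of Interest

The average treatment effect and its Riesz representer are
$$
\theta_0=\mathbb E[m(X,\gamma_0)],\quad m(X,\gamma)=\gamma(1,Z)-\gamma(0,Z),\quad
\alpha_0(X)=\frac{D}{e_0(Z)}-\frac{1-D}{1-e_0(Z)}.
$$
With $\sigma_0^2=\gamma_0(1-\gamma_0)$, the components of the bound in Kato (2026) are $A_0=\mathbb E[\alpha_0(X)^2\sigma_0^2(X)]$ and $B_0=\mathrm{Var}(m(X,\gamma_0))$.

### 2.2 Observations

We observe $n$ independent copies of $(X,Y)$ and $N-n$ further independent copies of $X$. Throughout, $2\le n\le N\le d^s$ for an arbitrary fixed $s$, and limits are taken as $d\to\infty$.

### 2.3 Goal

The risk of an estimator over a model is the supremum of $\mathbb E|\widehat\theta-\theta_0|$. We seek the smallest risk among all estimators, and among randomized estimators whose running time is polynomial in $d$.

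**Notation.** Constants $c,C$ may depend on $\eta,s,k,\varepsilon$. Let $L=\log(edNR)$. For $K\in(0,\infty]$, define
$$
\Delta(K)=\sqrt{\min\{1,d/n\}\,\min\{1,d/n,K/N\}}.
$$
Real inputs to algorithms are given with polynomially many bits. We write $\psi=\Lambda-1/2$ and use the classical identity
$$
\psi(t)=\int_0^\infty\frac{\sin(\omega t)}{\sinh(\pi\omega)}\,d\omega. \tag{1}
$$

## 3 Minimax Risk and Polynomial-Time Risk

### 3.1 Hardness Assumption

In the distribution $\mathrm{XOR}_k(p,M_0,\delta)$, a secret $x$ is uniform on $\{\pm1\}^p$. Given $x$, one observes $M_0$ independent samples $(i_1,\dots,i_k,y)$. The indices are uniform on $[p]^k$, and $y\in\{\pm1\}$ has conditional mean $\delta x_{i_1}\cdots x_{i_k}$. The advantage of a test is the difference between its rejection probabilities under two distributions.

**Assumption 3.1 (Noisy XOR).** Fix an even $k$ and constants $\varepsilon,C>0$. For all large $p$, if $M_0\le p^C$, $\delta\le1/2$, and $M_0\delta^2\le p^{k/2-\varepsilon}$, then no randomized circuit of size $p^C$ distinguishes $\mathrm{XOR}_k(p,M_0,\delta)$ from $\mathrm{XOR}_k(p,M_0,0)$ with advantage above $1/2$.

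This is the usual conjectured threshold, stated for circuits and with repeated indices allowed. The problem goes back to Feige (2002) and Alekhnovich (2003). Bresler and Harbuzova (2026) review the evidence and relate its variants.

### 3.2 Optimal Rates

**Theorem 3.1 (Optimal rates).** Suppose that $R/\sqrt{\log d}\to\infty$ and $R=o(\log d)$. Fix an even $k$. The following statements hold up to factors $d^{o(1)}$.

1. The minimax risk over $\mathcal M$, and also over $\mathcal M_k$, is $n^{-1/2}+\Delta(d)$.
2. Under Assumption 3.1, the optimal polynomial-time risk over $\mathcal M_k$ is $n^{-1/2}+\Delta(d^{k/2})$.
3. Under Assumption 3.1, the optimal polynomial-time risk over $\mathcal M$ is
$$n^{-1/2}+\Delta(\infty)=n^{-1/2}+\min\{1,d/n\}.$$

If instead $\log^2d\le R\le(\log d)^{O(1)}$, then statements 1 and 3 hold up to powers of $\log d$.

The rate in statement 3 does not depend on $N$. It equals the rate in statement 1 at $N=n$. Its proof uses Assumption 3.1 only at the constant noise level $\delta=1/2$, for one sufficiently large $k$.

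**Corollary 3.2 (Root-$n$ estimation and the efficiency bound).** In the three cases of Theorem 3.1, let $K=d$, $d^{k/2}$, and $\infty$, respectively. Fix $\varepsilon>0$.

1. If $n\ge d^{2+\varepsilon}$ or $N\ge K\min\{n,d\}d^{\varepsilon}$, an estimator of the corresponding type has root mean squared error $O(n^{-1/2})$. If also $n\ge d^{1+\varepsilon}$, it can be chosen so that, uniformly over the model,
$$\mathbb E(\widehat\theta-\theta_0)^2\le A_0/n+B_0/N+o(1/n).$$
2. If $d^{\varepsilon}\le n\le d^{2-\varepsilon}$ and $N\le K\min\{n,d\}d^{-\varepsilon}$, every estimator of the corresponding type has risk at least $n^{-1/2}d^{\varepsilon/2-o(1)}$.

### 3.3 Lower Bounds

The lower halves of Theorem 3.1 follow from a more explicit statement.

**Theorem 3.3 (Lower bounds).** Let $\vartheta=\exp\{-C(\log d)^{3/2}/R\}/\log d$ for a sufficiently large constant $C$. Fix an even $k$ and $\varepsilon>0$. The following hold for all large $d$.

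1. Every estimator has risk at least $c\{n^{-1/2}+\vartheta\Delta(d/\log d)\}$ over $\mathcal M_2$.
2. Under Assumption 3.1, every polynomial-time estimator has risk at least $c\{n^{-1/2}+\vartheta\Delta(d^{k/2-\varepsilon})\}$ over $\mathcal M_k$.
3. Under Assumption 3.1, every polynomial-time estimator has risk at least $c\{n^{-1/2}+\vartheta\Delta(\infty)\}$ over $\mathcal M$.

The proof, in Appendix A, uses a logit model with $k$ sets of fixed effects. The labeled units link the fixed effects into small connected groups. Within a group, adding $+1$ to half of the sets and $-1$ to the other half changes no labeled outcome probability, but it reverses the parity of every effect. Each group can therefore store one secret bit. These bits enter the propensity score, and they determine the confounding bias.

## 4 Localized Semi-Supervised Balancing

### 4.1 Estimators

Reserve $n_1\le n/2$ labeled units as a pilot sample, and put $n_2=n-n_1$. Randomly order the remaining $M=N-n_1$ units, which we call the pool. Write $\mathbb P_M$ for the average over the pool and $\mathcal I\subset[M]$ for its $n_2$ labeled units.

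**Regression function estimation.** Consider the polytope of $b\in[-R,R]^{2d}$ such that $|Z_i^\top b^{(a)}|\le R$ for all pool units and both arms. Let $\widehat\beta$ maximize the pilot log-likelihood over this polytope, up to an additive error of one. Set
$$\widehat\gamma=\gamma_{\widehat\beta},\qquad \widehat\sigma^2=\widehat\gamma(1-\widehat\gamma),\qquad r^2=\min\{4,C_0dL/n_1\},$$
where $C_0\ge1$ is a sufficiently large constant.

**Weight estimation.** We identify a function $f$ with the array $(f(a,Z_i))_{i\in[M],\,a\in\{0,1\}}$. For arrays, let $\langle f,g\rangle=M^{-1}\sum_{i,a}f_{ia}g_{ia}$ and $\|f\|^2=M^{-1}\sum_{i,a}|f_{ia}|^2$. For weights $w\in\mathbb R^M$, define
$$
\varrho(w)_{ia}=w_i\mathbb 1[D_i=a]-(2a-1).
$$
Then $\langle\varrho(w),f\rangle=\mathbb P_M[wf(X)-m(X,f)]$ is the imbalance of $f$. Given a seminorm $J$ and a number $\mu\ge1$, let
$$
\widehat w\in\arg\min_{\|w\|_\infty\le1/\eta}\Big\{\mu J(\varrho(w))^2+n_2^{-1}\mathbb P_M[w^2\widehat\sigma^2(X)]\Big\}. \tag{2}
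$$
The estimator is
$$
\widehat\theta=\mathbb P_M[m(X,\widehat\gamma)]+\frac1{n_2}\sum_{i\in\mathcal I}\widehat w_i\,(Y_i-\widehat\gamma(X_i)).
$$
The weights balance the whole pool, and they are applied only to its labeled units.

### 4.2 Choice of the Seminorm

**(a) Exhaustive balancing.** Let $\mathcal G\subset[-R,R]^{2d}$ be a $1/(dN)$-net in the supremum norm with $\log|\mathcal G|\le CdL$. Set
$$
J(\varrho)=\max\{|\langle\varrho,\gamma_b-\widehat\gamma\rangle|:\ b\in\mathcal G,\ \|\gamma_b-\widehat\gamma\|\le2r\}.
$$

**(b) Tangent balancing.** Let $\Pi_{\rm tan}$ be the orthogonal projection onto the arrays $\widehat\sigma^2(a,Z_i)Z_i^\top b^{(a)}$, $b\in\mathbb R^{2d}$. Set $J(\varrho)=9Rr\|\Pi_{\rm tan}\varrho\|$.

**(c) Semidefinite balancing in $\mathcal M_k$.** Split the support of each $Z_i$ into a left and a right set, each of size at most $k/2$. Regard $e=(i,a)$ as an edge of a bipartite multigraph. Its left vertex $u(e)$ is the pair ($a$, left set), and its right vertex $v(e)$ is the pair ($a$, right set).

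Let $\Pi$ be the orthogonal projection onto the arrays $(y_{u(e)}-y_{v(e)})_e$, where $y$ ranges over real functions of the vertices. It acts coordinatewise on complex and vector-valued arrays. With $\widehat t_e=Z_i^\top\widehat\beta^{(a)}$, set
$$
J_\omega(\varrho)=\sup_g\big\|\Pi\big[(\varrho_e\exp(\mathrm i\omega\widehat t_e)\,g_{v(e)})_e\big]\big\|,\qquad
J(\varrho)=6e^Rr\int_0^\infty\frac{\omega J_\omega(\varrho)}{\sinh(\pi\omega)}\,d\omega.
$$
The supremum is over vectors $g_v$ in the unit ball of a complex Hilbert space.

**Computation.** The pilot fit is a convex program, and for choice (b), problem (2) is a convex quadratic program. For choice (c), $J_\omega^2$ is the value of a semidefinite program in the Gram matrix of the $g_v$. As a function of $\omega$, $J_\omega(\varrho)$ is bounded by $\|\varrho\|$ and is $R\|\varrho\|$-Lipschitz. Quadrature and projected subgradient descent therefore solve (2) to accuracy $N^{-2}$ in polynomial time when $R=O(\log d)$. An error of this size does not affect the conclusions below.

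### 4.3 Error Analysis

**Theorem 4.1 (Upper bounds).** Let $n_1=\lfloor n/2\rfloor$ and $\mu=1$. Then
$$
\{\mathbb E(\widehat\theta-\theta_0)^2\}^{1/2}\le Cn^{-1/2}+C\times
\begin{cases}
L\,\Delta(d)&\text{for (a), over }\mathcal M,\\
RL\,\Delta(\infty)&\text{for (b), over }\mathcal M,\\
e^R\sqrt{L\min\{1,d/n\}\,d^{k/2}/N}&\text{for (c), over }\mathcal M_k.
\end{cases}
$$

Tangent balancing removes the linear part of the regression error and leaves a curvature term of order $d/n$. Theorem 3.3 shows that, for general covariates, no polynomial-time method can remove this term.

## 5 Computational Gap in the Gaussian Scenario

The gap does not depend on discrete covariates or on Assumption 3.1. In continuous learning with errors (CLWE), a secret $x$ is uniform on the unit sphere of $\mathbb R^p$. A sample is
$$
g\sim\mathcal N(0,I_p),\qquad y=\sqrt{8\pi p}\;x^\top g+\mathcal N(0,1)\pmod{2\pi}.
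$$
Under the null distribution, $y$ is uniform and independent of $g$.

**Assumption 5.1 (CLWE).** For each $C$ and all large $p$, no randomized circuit of size $p^C$ distinguishes these two sample distributions with advantage above $1/2$.

After rescaling, this is the problem of Bruna et al. (2021) with frequency $2\sqrt p$ and constant noise. They give a polynomial-time quantum reduction to it from approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

Fix $\varepsilon\in(0,1/2)$. In the model $\mathcal M_{\rm G}$, we have $P(D=1)=1/2$, and the treated covariates are $\mathcal N(0,I_d)$. The control covariates have a density in $[1/2,3/2]$ with respect to $\mathcal N(0,I_d)$. The regression function is $\gamma_\beta$ with $\|\beta\|_2\le d^\varepsilon$.

**Theorem 5.1 (Gaussian covariates).** The minimax risk over $\mathcal M_{\rm G}$ is at most $C\{n^{-1/2}+\sqrt{d\log N/N}\}$. Under Assumption 5.1, if $n\le d/2$, then every polynomial-time estimator has risk at least $d^{-\varepsilon}$ over $\mathcal M_{\rm G}$ for all large $d$.

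## 6 Conclusion

We determined the statistical and polynomial-time rates of PPCI under a logistic outcome model. Unlabeled regressors contain enough information to remove the confounding bias, but extracting it is computationally hard. For $k$-sparse binary covariates, polynomial running time multiplies the required sample by $d^{k/2-1}$. For general covariates, no polynomial sample suffices.

These are worst-case statements over propensity scores, so a tractable propensity model may restore the gain. The exact subpolynomial factors, the sharp threshold for odd $k$, and the case of fixed $R$ remain open.

## A Proofs for Section 3

### A.1 Construction of the Distributions

Fix an even $k$, take $d$ large, and set
$$
T=\lceil2\log d\rceil,\qquad p=\Big\lfloor\frac{d}{2Tk}\Big\rfloor,\qquad q=2Tp,\qquad \nu=\min\Big\{1,\frac q{2kn}\Big\},
$$
$$
\tau^2=2Tk\log d,\qquad \lambda=\min\Big\{1,\frac{R}{3k\tau\sqrt{\log d}}\Big\}.
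$$
Then $p\asymp d/\log d$, $\nu\asymp\min\{1,d/n\}$, $\tau\asymp\log d$, and $N\nu\ge1$.

Identify $kq$ of the $d$ coordinates with the vertex set $V=[k]\times[q]$, whose $j$th part is $\{j\}\times[q]$. For $z\in[q]^k$, let $\mathbf e_z\in\{0,1\}^d$ indicate the vertices $(j,z_j)$, $j\in[k]$.

For $\xi\in\mathbb Z^V$, write $S_\xi(z)=\sum_j\xi_{j,z_j}$. For $\delta\in[0,1/2]$, define a law $P_{\xi,\delta}$ as follows.

- The treatment $D$ is a fair coin.
- With probability $\nu$, draw $z$ uniformly from $[q]^k$ and a sign $W$ with mean $\delta(1-D)(-1)^{S_\xi(z)}$. If $W=1$, set $Z=\mathbf e_z$. In all other cases, set $Z=0$.
- The coefficients are $\beta^{(0)}=0$ and $\beta^{(1)}_v=\lambda(\xi_v+1/(2k))$ for $v\in V$, with zeros elsewhere. Thus $\mathbf e_z^\top\beta^{(1)}=\lambda(S_\xi(z)+1/2)$.

At every point, including $0$, the ratio of the control to the treated covariate probabilities lies in $[1-\delta,1+\delta]$. Hence $e_0\in[2/5,2/3]$.

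Under the prior, the $\xi_v$ are independent with mass proportional to $\exp(-j^2/(2\tau^2))$ at $j\in\mathbb Z$. Poisson summation shows that $\sum_j\exp(-(j-t)^2/(2\tau^2))$ is largest at $t=0$. Completing the square then gives $\mathbb Ee^{t\xi_v}\le e^{t^2\tau^2/2}$. In particular, $\mathbb E\xi_v^2\le\tau^2$, and $\max_v|\xi_v|\le2\tau\sqrt{\log d}$ with probability at least $1-2/d$. On this event, $P_{\xi,\delta}\in\mathcal M_k$ by the choice of $\lambda$.

Let $\overline P_\delta$ denote the law of the entire dataset when $\xi$ is drawn from the prior.

### A.2 Separation of the Treatment Effects

**Lemma A.1.** Let $\theta(\xi,\delta)$ be the treatment effect under $P_{\xi,\delta}$, and let $\overline\theta_\delta$ be its prior mean. Then
$$
\mathrm{Var}\,\theta(\xi,\delta)\le\frac1n,\qquad
G:=\overline\theta_\delta-\overline\theta_0\ge\frac{\nu\delta\,e^{-\pi^2/\lambda}}{16\tau\sqrt k}\ge c\,\vartheta\nu\delta.
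$$

*Proof.* Averaging over the two arms gives
$$
\theta(\xi,\delta)=\frac{\nu}{2q^k}\sum_z\Big(1+\frac\delta2(-1)^{S_\xi(z)}\Big)\psi\big(\lambda(S_\xi(z)+1/2)\big).
$$
Changing one coordinate of $\xi$ changes this quantity by at most $\nu/q$. The Efron–Stein inequality bounds its variance by $k\nu^2/q\le1/n$.

Let $S$ be a sum of $k$ independent prior coordinates. Then $G=\nu\delta c_\lambda/4$, where
$$c_\lambda=\mathbb E\big[(-1)^S\psi(\lambda(S+1/2))\big].$$
The characteristic function $\phi$ of $S$ is $2\pi$-periodic. It is nonnegative because it is an even power of a real function. By symmetry of $S$,
$$\mathbb E\big[(-1)^S\sin(t(S+1/2))\big]=\sin(t/2)\,\phi(t-\pi).$$
Using (1) and folding the integral onto $[0,2\pi]$, we obtain
$$
c_\lambda=\frac1\lambda\int_0^{2\pi}\sin(t/2)\,\phi(t-\pi)\sum_{j\ge0}\frac{(-1)^j}{\sinh(\pi(t+2\pi j)/\lambda)}\,dt.
$$
The alternating series has decreasing terms, so it is at least
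$$\frac{1-e^{-2\pi^2/\lambda}}{\sinh(\pi t/\lambda)}\ge e^{-\pi t/\lambda}.$$
In particular, the integrand is nonnegative. On the interval $[\pi-1/(\tau\sqrt k),\pi]$, we have $\sin(t/2)\ge1/2$ and $\phi(t-\pi)\ge1-k\tau^2(t-\pi)^2/2\ge1/2$. Therefore $c_\lambda\ge e^{-\pi^2/\lambda}/(4\tau\sqrt k)$. The last inequality in the lemma follows from $1/\lambda\le1+C(\log d)^{3/2}/R$. ∎

### A.3 Simulation of the Labeled and Unlabeled Data

**Lemma A.2.** Let $M_0=\lceil100N\nu\rceil$. There is a randomized polynomial-time map, not depending on $\delta$, that sends $\mathrm{XOR}_k(p,M_0,\delta)$ to a dataset whose law is within total variation distance $0.01+o(1)$ of $\overline P_\delta$.

*Proof.* First draw all treatments, all treated covariates, and the outcomes of labeled controls. Their law does not depend on $\xi$ or $\delta$.

*Step 1: a partition of the coefficients.* Each labeled treated unit with $Z=\mathbf e_z$ defines a hyperedge $\{(j,z_j)\}_j$ on $V$. Each labeled unit independently contributes a uniform hyperedge with probability $\nu/4$. A uniform hyperedge meets a given one with probability at most $k/q$. A union bound over spanning trees shows that some $T$ hyperedges form a connected family with probability at most
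$$
\binom nTT^{T-2}\Big(\frac\nu4\Big)^T\Big(\frac kq\Big)^{T-1}\le q\Big(\frac{en\nu k}{4q}\Big)^T\le q\Big(\frac e8\Big)^T\le\frac1d.
$$
The expected number of hyperedges is at most $q/(8k)$. Hence, with probability $1-o(1)$, there are at most $q/2=pT$ hyperedges, and each connected component has fewer than $T$ of them. We work on this event and output an arbitrary dataset otherwise.

Place the components that contain hyperedges into groups one at a time, closing a group once it has at least $T$ hyperedges. This creates at most $p$ groups, each with fewer than $2T$ vertices in every part. Distribute the isolated vertices to obtain a partition $V_1,\dots,V_p$ of $V$ in which each block has exactly $2T$ vertices in every part. Every hyperedge lies within one block. Let $h(v)$ be the index of the block containing $v$.

*Step 2: the map.* Draw $\xi'$ from the prior, and generate the labeled treated outcomes using $\xi'$.

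For each control unit, labeled or not, take a fresh XOR sample $(i_1,\dots,i_k,y)$ with probability $\nu$. Choose $(j,z_j)$ uniformly from the $j$th part of $V_{i_j}$, independently over $j$, and put $W=y(-1)^{S_{\xi'}(z)}$. Set $Z=\mathbf e_z$ if $W=1$, and set $Z=0$ in all other cases. By Markov's inequality, the samples run out with probability at most $0.01$. We may therefore analyze the map with an unlimited supply.

Since the blocks have equal sizes, $z$ is uniform on $[q]^k$. Given $z$, $\xi'$, and the secret $x$, the sign $W$ has mean
$$
\delta\prod_j\chi'_{j,z_j},\qquad\text{where }\chi'_v=(-1)^{\xi'_v}x_{h(v)}.
$$
Under $P_{\xi,\delta}$, the control covariates follow the same rule with $\chi_v=(-1)^{\xi_v}$ in place of $\chi'_v$.

*Step 3: comparison of the laws.* Condition on the variables drawn before Step 1, which fixes the partition. For $l\in[p]$, let $u_l\in\mathbb Z^V$ equal $(-1)^j$ on the $j$th part of $V_l$ and zero outside $V_l$. Let $\mathcal L$ be the lattice generated by $u_1,\dots,u_p$.

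Since $k$ is even, each $u_l$ sums to zero over every labeled hyperedge. Thus the law of the labeled outcomes depends on $\xi$ only through the coset $\xi+\mathcal L$. Consequently, $\overline P_\delta$ and the simulated law arise by applying the same Markov kernel to $(\xi+\mathcal L,\chi)$ and to $(\xi'+\mathcal L,\chi')$. It suffices to compare these two pairs.

The two cosets have the same law. Fix a coset with representative $\xi^\circ$, and write $\xi=\xi^\circ+\sum_lt_lu_l$. The $u_l$ have disjoint supports and squared length $2Tk$. Given the coset, the integers $t_l$ are therefore independent, with masses proportional to $\exp\{-(t-t_l^\circ)^2/(2\log d)\}$ for some real centers $t_l^\circ$. By Poisson summation,
$$
|\mathbb E(-1)^{t_l}|\le\frac{\sum_{j\text{ odd}}d^{-\pi^2j^2/2}}{1-\sum_{j\ne0\text{ even}}d^{-\pi^2j^2/2}}\le3d^{-4}.
$$
Now $\chi_v=(-1)^{\xi^\circ_v}(-1)^{t_{h(v)}}$. The vector $\chi'$ has the same form with exactly uniform independent block signs, because $x$ is uniform. The total variation distance between the pairs is at most $3pd^{-4}=o(1)$. ∎

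### A.4 Proof of Theorem 3.3

Let an estimator have risk $\mathfrak R$ over $\mathcal M_k$.

First let $Z$ be the first coordinate vector, let $D$ be fair, and take $\beta^{(0)}=0$ and $\beta^{(1)}=\pm n^{-1/2}Z$. The two data laws have Kullback–Leibler divergence at most $1/4$, and their effects differ by at least $cn^{-1/2}$. Le Cam's inequality gives
$$
\mathfrak R\ge cn^{-1/2}. \tag{3}
$$

Next fix $\delta>0$. Apply the estimator to the output of Lemma A.2, and reject if $\widehat\theta>\overline\theta_0+G/2$. By Markov's inequality and Lemmas A.1 and A.2, each error probability is at most
$$
\frac{2(\mathfrak R+n^{-1/2})}{G}+0.01+o(1).
$$
The $o(1)$ term includes the prior probability of leaving $\mathcal M_k$. If $\mathfrak R+n^{-1/2}\le G/10$, the test has advantage above $1/2$ for large $d$. It is a polynomial-size circuit whenever the estimator runs in polynomial time. Rounding the sampling probabilities and the threshold contributes only $o(1)$.

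Suppose that such an advantage is impossible whenever $M_0\delta^2\le K'$. Take $\delta=\min\{1/2,\sqrt{K'/M_0}\}$. Since $M_0\le101N\nu$, we get
$$
\mathfrak R+n^{-1/2}\ge c\vartheta\nu\delta\ge c\vartheta\sqrt{\nu\min\{\nu,K'/N\}}\ge c\vartheta\Delta(K').
$$
Combining this with (3) gives $\mathfrak R\ge c\{n^{-1/2}+\vartheta\Delta(K')\}$. It remains to choose $K'$.

For statement 1, take $k=2$ and $K'=p/4$. For independent secrets $x,x'$, the variable $U=x^\top x'/\sqrt p$ is sub-Gaussian with variance proxy one. The $\chi^2$ divergence between the two XOR laws satisfies
$$
1+\chi^2=\mathbb E(1+\delta^2U^2/p)^{M_0}\le\mathbb Ee^{U^2/4}\le\sqrt2.
$$
Their total variation distance is thus below $1/2$, which limits every test.

For statement 2, Assumption 3.1 permits $K'=p^{k/2-\varepsilon/2}$, and this exceeds $d^{k/2-\varepsilon}$ for large $d$.

For statement 3, take an even $k\ge2s+4$ and $K'=p^{k/2-1}$. For large $d$, we have $K'\ge101N\ge M_0$. Then $\delta=1/2$ and $\Delta(K')=\Delta(\infty)$. The claim follows because $\mathcal M_k\subset\mathcal M$. ∎

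### A.5 Proofs of Theorem 3.1 and Corollary 3.2

In the first range of $R$, each of $L$, $e^R$, and $1/\vartheta$ is $d^{o(1)}$. In the second range, each of $L$, $R$, and $1/\vartheta$ is bounded by a power of $\log d$. Theorem 3.1 now follows from Theorems 3.3 and 4.1, since $\varepsilon$ is arbitrary and $\mathcal M_2\subset\mathcal M_k\subset\mathcal M$. For its second statement, use whichever of (b) and (c) has the smaller bound.

The rate claims in Corollary 3.2 follow from the same two theorems and the identity
$$
n\Delta(K)^2=\min\big\{n,\ d^2/n,\ K\min\{n,d\}/N\big\}.
$$
For the mean squared error claim, take $n_1=\lfloor n/\log d\rfloor$ and $\mu=\log d$ in Proposition B.2 below. Then $r\to0$, $n_2/n\to1$, and $M/N\to1$. The bounds in Section B.3 give $\mu\epsilon_J^2=o(1/n)$, and the claim follows. ∎

## B Proofs for Section 4

Throughout, $f=\gamma_0-\widehat\gamma$.

### B.1 Error of the Pilot Estimator

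Define the pointwise squared Hellinger distance
$$
H_b=(\sqrt{\gamma_b}-\sqrt{\gamma_0})^2+(\sqrt{1-\gamma_b}-\sqrt{1-\gamma_0})^2\in[0,2].
$$
It satisfies $(\gamma_b-\gamma_0)^2\le2H_b$. Both $H_b$ and the log-likelihood of one observation are 1-Lipschitz in the index $z^\top b^{(a)}$.

**Lemma B.1.** With probability at least $1-N^{-2}$,
$$
\frac1M\sum_{i,a}H_{\widehat\beta}(a,Z_i)\le r^2,\qquad\text{and hence}\qquad\|f\|\le\sqrt2\,r. \tag{4}
$$

*Proof.* The claim is trivial if $r^2=4$. Otherwise, let $\ell$ be the pilot log-likelihood, and let $b'\in\mathcal G$ be nearest to $\widehat\beta$. The indices of $b'$ and $\widehat\beta$ differ by at most $1/N$. Since $\beta$ is feasible, $\ell(b')\ge\ell(\beta)-2$.

For fixed $b$, we have $\mathbb E\exp\{(\ell(b)-\ell(\beta))/2\}=(1-\mathbb EH_b(X)/2)^{n_1}$. Therefore
$$
P\big(\ell(b)\ge\ell(\beta)-2\big)\le\exp\{1-n_1\mathbb EH_b(X)/2\}.
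$$
A union bound over $\mathcal G$ shows that the population mean of $H_{b'}(X)$ is at most $CdL/n_1$, with probability at least $1-N^{-2}/2$.

Let $U_b=\sum_aH_b(a,Z)\in[0,4]$. Overlap gives $\mathbb EU_b\le\mathbb EH_b(X)/\eta$. The bound $\mathbb Ee^{U_b/4}\le\exp(\mathbb EU_b/2)$ yields
$$P(\mathbb P_MU_b>2\mathbb EU_b+4t/M)\le e^{-t}.$$
Take $t=\log(2N^2|\mathcal G|)$, apply another union bound, and use $M\ge n_1$. Replacing $b'$ by $\widehat\beta$ adds at most $2/N$. ∎

### B.2 A General Risk Bound

**Proposition B.2.** Let $J$ be a seminorm determined by the pilot sample and the pool covariates. Suppose that, on the event (4),
$$
|\langle\varrho,f\rangle|\le J(\varrho)+\kappa\|\varrho\|_\infty\quad\text{for all real arrays }\varrho, \tag{5}
$$
where $\kappa$ is deterministic. Put $\epsilon_J^2=\mathbb EJ(\varrho(\alpha_0))^2+\kappa^2+N^{-2}$. Then
$$
\{\mathbb E(\widehat\theta-\theta_0)^2\}^{1/2}\le\Big\{\frac{A_0+Cr}{n_2}+\frac{B_0}M+\mu\epsilon_J^2\Big\}^{1/2}+C\epsilon_J+\frac C{\sqrt{\mu n}}.
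$$

*Proof.* Write $\widehat\theta-\theta_0=T_1+T_2+T_3$, where
$$
T_1=\mathbb P_M[m(X,\gamma_0)]-\theta_0,\qquad T_2=\langle\varrho(\widehat w),f\rangle,
$$
$$
T_3=\frac1{n_2}\sum_{i\in\mathcal I}\widehat w_i(Y_i-\widehat\gamma(X_i))-\mathbb P_M[\widehat wf(X)].
$$
We have $\mathbb ET_1^2=B_0/M$.

Condition on the pilot sample and the ordered pool regressors. This fixes $T_1$, $T_2$, and $\widehat w$, while $\mathcal I$ remains a uniform subset of size $n_2$. Thus $T_3$ has conditional mean zero and is uncorrelated with $T_1$. The variance formula for sampling without replacement and the bound $|\sigma_0^2-\widehat\sigma^2|\le|f|$ give
$$
n_2\mathbb ET_3^2\le\mathbb E\,\mathbb P_M[\widehat w^2(\sigma_0^2+f^2)]\le\mathbb E\,\mathbb P_M[\widehat w^2\widehat\sigma^2]+Cr.
$$
Here we used $\mathbb E\,\mathbb P_M|f|\le Cr$, which follows from Lemma B.1. In the same way, $\mathbb E\,\mathbb P_M[\alpha_0^2\widehat\sigma^2]\le A_0+Cr$.

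The weights $\alpha_0(X_i)$ are feasible in (2). Comparing objective values gives
$$
\mathbb ET_3^2\le\frac{A_0+Cr}{n_2}+\mu\epsilon_J^2,\qquad
\mathbb EJ(\varrho(\widehat w))^2\le\epsilon_J^2+\frac C{\mu n}.
$$
Both $\|\varrho(\widehat w)\|_\infty$ and $|T_2|$ are bounded by constants. Hence (5) gives $\mathbb ET_2^2\le C\epsilon_J^2+C/(\mu n)$. The triangle inequality in $L^2$ completes the proof. ∎

### B.3 Proof of Theorem 4.1

Condition on the pilot sample and the pool covariates. For every array $h$,
$$
\langle\varrho(\alpha_0),h\rangle=\frac1M\sum_i(D_i-e_0(Z_i))\Big(\frac{h_{i1}}{e_0(Z_i)}+\frac{h_{i0}}{1-e_0(Z_i)}\Big).
$$
The summands are independent and centered. By Hoeffding's inequality, every finite set $\mathcal H$ of real or complex arrays of norm at most one satisfies
$$
\mathbb E\max_{h\in\mathcal H}|\langle\varrho(\alpha_0),h\rangle|^2\le C\log(2|\mathcal H|)/M. \tag{6}
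$$
We verify (5) and bound $\epsilon_J$ for each seminorm.

**Choice (a).** If $b\in\mathcal G$ is nearest to $\beta$, then $\|\gamma_b-\gamma_0\|_\infty\le1/(4N)$. On the event (4), this $b$ satisfies $\|\gamma_b-\widehat\gamma\|\le2r$. So (5) holds with $\kappa=1/N$, and (6) gives
$$
\epsilon_J\le Cr\sqrt{dL/N}+C/N.
$$

**Choice (b).** At an entry $(i,a)$, let $t,\widehat t\in[-R,R]$ be the true and fitted indices. Write $f=f^{\rm lin}+f^{\rm rem}$, where $f^{\rm lin}=\Lambda'(\widehat t)(t-\widehat t)$ lies in the range of $\Pi_{\rm tan}$. Since $|\Lambda''|\le\Lambda'$,
$$
|f^{\rm rem}|\le\int_{\widehat t}^t\Lambda'(u)(t-u)\,du=\mathrm{KL}\big(\mathrm{Ber}(\widehat\gamma)\,\|\,\mathrm{Ber}(\gamma_0)\big)\le4R\,H_{\widehat\beta}.
$$
The last step uses the inequality $\mathrm{KL}(P\|Q)\le(2+\log\|dP/dQ\|_\infty)\int(\sqrt{dP}-\sqrt{dQ})^2$ of Birgé and Massart (1998), with a likelihood ratio of at most $e^{2R}$.

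On the event (4), it follows that $M^{-1}\sum_{i,a}|f^{\rm rem}_{ia}|\le4Rr^2$. Since $H_{\widehat\beta}\le2$, we also have
$$
\|f^{\rm lin}\|^2\le2\|f\|^2+2\|f^{\rm rem}\|^2\le(4+64R^2)r^2\le(9Rr)^2.
$$
Thus (5) holds with $\kappa=4Rr^2$. Apply (6) to a $1/2$-net of the unit ball of the tangent space, which has at most $5^{2d}$ points. This gives
$$
\epsilon_J\le CRr\sqrt{d/N}+CRr^2+C/N.
$$

**Choice (c).** For a left vertex $u$, let $y_u$ be the sum of the coordinates of $\beta^{(a)}-\widehat\beta^{(a)}$ over its set. For a right vertex $v$, let $y_v$ be minus the corresponding sum. Then $t_e-\widehat t_e=y_{u(e)}-y_{v(e)}$.

Put $\zeta^\omega=\exp(\mathrm i\omega y)$. Identity (1) gives
$$
f_e=\operatorname{Im}\int_0^\infty\exp(\mathrm i\omega\widehat t_e)\,\overline{\zeta^\omega_{v(e)}}\,\big(\zeta^\omega_{u(e)}-\zeta^\omega_{v(e)}\big)\frac{d\omega}{\sinh(\pi\omega)}.
$$
The array $(\zeta^\omega_{u(e)}-\zeta^\omega_{v(e)})_e$ is fixed by $\Pi$, and its norm is at most $\omega\|t-\widehat t\|$. Since $\Lambda'\ge e^{-R}/4$ on $[-R,R]$, the event (4) implies $\|t-\widehat t\|\le6e^Rr$. Take $g_v=\overline{\zeta_v^\omega}$ in the definition of $J_\omega$ and apply the Cauchy–Schwarz inequality. This proves (5) with $\kappa=0$.

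To bound $J_\omega$, we use the little Grothendieck inequality (Pisier, 2012). For a Hermitian positive semidefinite matrix $A$, it states that
$$
\sup_{\|g_v\|\le1}\sum_{v,v'}A_{vv'}\,g_v^*g_{v'}\le\frac4\pi\sup_{c_v\in\mathbb C,\ |c_v|\le1}\sum_{v,v'}A_{vv'}\,\overline{c_v}c_{v'}.
$$
The quantity $J_\omega^2$ has the form of the left side. At the cost of a constant factor, we may therefore restrict the $g_v$ to complex scalars. Separating real and imaginary parts and using convexity, we may further restrict them to signs.

There are at most $2(d+1)^{k/2}$ vertices on each side of the graph. Hence there are at most $\exp(Cd^{k/2})$ sign vectors $g$. The unit ball of the complex range of $\Pi$ has a $1/2$-net whose size obeys a bound of the same form. It follows that
$$
J_\omega(\varrho)\le C\max_{g,h}\big|\big\langle\varrho,\ (\exp(\mathrm i\omega\widehat t_e)\,g_{v(e)}h_e)_e\big\rangle\big|,
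$$
where $g$ ranges over sign vectors and $h$ over the net. Every array in this maximum has norm at most one. By (6), $\mathbb EJ_\omega(\varrho(\alpha_0))^2\le Cd^{k/2}/M$ for every $\omega$. Minkowski's integral inequality gives
$$
\epsilon_J\le Ce^Rr\sqrt{d^{k/2}/N}+C/N.
$$

Finally, insert the three bounds into Proposition B.2 with $\mu=1$ and $r^2\le CL\min\{1,d/n\}$. The estimator is bounded by a constant, which covers the case $d>N$ in (a) and the case $d>n$ in (b). ∎

## C Proofs for Section 5

### C.1 Proof of the Upper Bound in Theorem 5.1

Use no pilot sample, and take $\widehat\gamma=1/2$, $r=2$, $\mu=1$, and $J(\varrho)=\sup_b|\langle\varrho,\gamma_b-1/2\rangle|$. Then (4) always holds, and (5) holds with $\kappa=0$. The proof of Proposition B.2 applies without change.

Since $\Lambda$ is a distribution function, each array $\gamma_b$ is an average of arrays given by one halfspace indicator per arm. By Sauer's lemma, there are at most $(M+1)^{2(d+1)}$ such arrays. Inequality (6) gives $\epsilon_J^2\le Cd\log N/N$. ∎

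### C.2 Proof of the Lower Bound in Theorem 5.1

Let $p=\lceil d^\varepsilon\rceil$, $\omega_0=\sqrt{8\pi p}$, and $\Omega=2\omega_0$. Then $\Omega\asymp d^{\varepsilon/2}$. Draw $v$ uniformly from the unit sphere of $\mathbb R^d$, and set $\beta^{(1)}=\Omega v$ and $\beta^{(0)}=0$. Give the control covariates the density $1+\delta\sin(\Omega v^\top z)$ with respect to $\mathcal N(0,I_d)$, where $\delta\in\{0,1/2\}$. For large $d$, these laws lie in $\mathcal M_{\rm G}$.

By (1), the treatment effect is
$$
\theta_0=\frac\delta4\int_0^\infty\frac{e^{-\Omega^2(1-\omega)^2/2}-e^{-\Omega^2(1+\omega)^2/2}}{\sinh(\pi\omega)}\,d\omega.
$$
It is zero when $\delta=0$. When $\delta=1/2$, restricting the nonnegative integrand to $|\omega-1|\le1/\Omega$ shows that $\theta_0\ge c/\Omega$.

We simulate these two mixtures from CLWE samples. Draw the treatments, the treated covariates, and the control outcomes. Draw a uniform unit vector $v'$, and generate the labeled treated outcomes with coefficient $\Omega v'$.

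Let $E$ be the span of the labeled treated covariates, so that $\dim E\le d/2$. Let $v'_E$ be the projection of $v'$ onto $E$, and put $\rho=\|v'-v'_E\|_2$. With probability $1-o(1)$, we have $\rho\ge1/2$. On this event, draw a uniformly random linear isometry $U:\mathbb R^{p+1}\to E^\perp$, and define
$$
b=\Omega v'_E+U\Big(0,\sqrt{\Omega^2\rho^2-\omega_0^2}\Big),\qquad \Omega v=b+U(\omega_0x,0),
$$
where $x$ is the CLWE secret. The reduction knows $b$ and $U$ but not $v$.

For every $x$, the vector $v-v'_E$ is uniform on the sphere of radius $\rho$ in $E^\perp$. The labeled outcomes depend on $v'$ only through $v'_E$. Hence, up to total variation $o(1)$, the vector $v$ and the data generated so far have the required joint law.

Given a CLWE sample $(g,y)$, let $Z$ be $U(g,0)$ plus an independent standard Gaussian vector in the orthogonal complement of $U(\mathbb R^p\times\{0\})$. Then $Z\sim\mathcal N(0,I_d)$, independently of all previous draws. Accept $Z$ as a control covariate with probability
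$$
\frac12\Big(1+\frac{\sqrt e}2\sin(y+b^\top Z)\Big).
$$
In the planted case, $y+b^\top Z$ equals $\Omega v^\top Z+\mathcal N(0,1)$ modulo $2\pi$. The acceptance probability given $Z$ is therefore $\{1+\frac12\sin(\Omega v^\top Z)\}/2$. In the null case, it is $1/2$. The accepted covariates thus have the required laws for $\delta=1/2$ and $\delta=0$. With probability $1-o(1)$, a supply of $4N+d$ samples suffices, and this number is polynomial in $p$.

Suppose that a polynomial-time estimator had risk below $d^{-\varepsilon}=o(1/\Omega)$ for infinitely many $d$. Comparing it with $c/(2\Omega)$ would distinguish the two CLWE distributions with advantage $1-o(1)$ along those values of $d$. This contradicts Assumption 5.1. ∎
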